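\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\ECC}{\textsc{ECC}}
\newcommand{\LOECC}{\textsc{Local ECC}}
\newcommand{\GOECC}{\textsc{Global ECC}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ee}{\mathrm{e}}

\title{Tight Bicriteria Approximations for Overlapping\\ Edge-Colored Clustering in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In locally overlapping edge-colored clustering, each node of an edge-colored hypergraph receives up to $b$ colors, and an edge is a mistake unless all of its nodes receive its color. Known bicriteria algorithms use $\Delta$ extra colors per node to obtain the approximation factor $1+b/(\Delta+1)$. We give a randomized LP-rounding algorithm that improves this factor for every $b$, every $\Delta$, and every maximum hyperedge size $r$. Its factor is at most $1+\ln(36r)/(\Delta+1)$, independently of $b$, and is exactly $1$ once $\Delta\ge\sqrt{2b\ln(13r)}+\frac23\ln(13r)$. We also prove bicriteria inapproximability under the Unique Games Conjecture. For all $b,r\ge2$ and every target factor, the two results determine the least sufficient value of $\Delta+1$ up to an absolute constant factor. For target factor $1$ they determine it up to a factor $1+o(1)$ as $r\to\infty$.
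\end{abstract}

\section{Introduction}

Many datasets record group interactions that come with a category, such as the authors of a paper together with its venue. \textsc{Edge-Colored Clustering} (\ECC{}) represents such data as a hypergraph with colored edges and seeks a node coloring that agrees with as many edges as possible. Since one author may work in several fields, Crane, Lavallee, Sullivan, and Veldt~\cite{CLSV} introduced versions with overlapping clusters. In \LOECC{}, every node may take up to $b$ colors. An edge is a \emph{mistake} if one of its nodes lacks its color, and the number of mistakes is to be minimized.

The budget $b$ is rarely known exactly, so it is natural to ask what a few more colors can buy. The LP-rounding theorem of Crane et al.\ shows that $b+\Delta$ colors per node suffice to come within a factor
\begin{equation}\label{eq:old}
1+\frac{b}{\Delta+1}
\end{equation}
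of the best solution with $b$ colors per node. Lee, Shin, and An~\cite{LSA} later obtained the same trade-off combinatorially. This trade-off has two drawbacks. A factor near $1$ requires many times the original budget, and no budget gives the factor $1$ itself. We remove the second drawback, and we remove the first whenever $b$ is large compared with the logarithm of the maximum hyperedge size $r$.

\medskip\noindent\textbf{Approximations.}
Section~\ref{sec:approx} presents one rounding algorithm for all choices of the parameters. Its guarantee (Theorem~\ref{thm:main}) is strictly better than~\eqref{eq:old} for every finite $r$, and has the following consequences.
\begin{itemize}
\item The expected number of mistakes is \emph{at most the optimum} as soon as
\[
(b+\Delta)\ln(1+\Delta/b)-\Delta\ \ge\ \ln(13r).
\]
When $b/\ln(2r)\to\infty$, this is a bicriteria $(1,1+o(1))$-approximation. For example, with $b=100$, $\Delta=36$, and $r=25$, our factor is $1$, whereas~\eqref{eq:old} exceeds $3.7$.
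\item For every $b$ and $\Delta$, the numerator $b$ in~\eqref{eq:old} can be replaced by $\ln(36r)$. Thus an \emph{additive} $O(\varepsilon^{-1}\log (2r))$ extra colors give the factor $1+\varepsilon$. This also extends to \GOECC{}, where the nodes share one budget.
\end{itemize}

\noindent\textbf{Hardness.}
Crane et al.\ proposed bicriteria inapproximability as a topic for further study. In Section~\ref{sec:hard} we prove a near converse of Theorem~\ref{thm:main} under the Unique Games Conjecture (Theorem~\ref{thm:hard}). Let $\Delta^*$ be the least number of extra colors that permits the factor $1+\varepsilon$ in polynomial time, and let $\Gamma$ solve $(b+\Gamma)\ln(1+\Gamma/b)-\Gamma=\ln r$. For all $b,r\ge2$ and $\varepsilon\ge0$ we obtain
\[
\Delta^*+1=\Theta\Bigl(1+\min\Bigl\{\frac b\varepsilon,\ \frac{\ln r}{\varepsilon},\ \Gamma\Bigr\}\Bigr).
\]
The bound~\eqref{eq:old} accounts for only the first term of this minimum. For $\varepsilon=0$ and $r\to\infty$ we show that $\Delta^*\sim\Gamma$. This is asymptotic to $\sqrt{2b\ln r}$ when $b/\ln r\to\infty$, and to $\ln r/\ln\ln r$ when $b$ is fixed.

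\section{Preliminaries}

An instance is a hypergraph $H=(V,E,\ell)$ with edge colors $\ell\colon E\to[k]$ and rank (maximum edge size) at most $r$. Parallel edges are allowed. A coloring $\lambda\colon V\to2^{[k]}$ makes a mistake at $e$ if $\ell(e)\notin\lambda(v)$ for some $v\in e$. \LOECC{} minimizes the number of mistakes subject to $|\lambda(v)|\le b$ for all $v$, where $b\ge1$. We write $\OPT$ for the minimum. \GOECC{} instead requires $|\lambda(v)|\ge1$ for all $v$ and $\sum_v(|\lambda(v)|-1)\le b$.

A bicriteria $(\alpha,\beta)$-approximation uses budget at most $\beta b$ and makes at most $\alpha\cdot\OPT$ mistakes. For a randomized algorithm, the budget bound must always hold and the mistake bound holds in expectation. For \LOECC{}, we write $B=b+\Delta$ for the number of colors the algorithm may give a node, where $\Delta\ge0$ is an integer.

Our upper and lower bounds use the same function. For an integer $j\ge0$ and a real $0\le D<B$, let
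\begin{equation}\label{eq:F}
F(j,D)=\int_0^D\Bigl(\frac{t}{B-t}+\frac{t}{j+t}\Bigr)dt
=B\ln\frac{B}{B-D}-j\ln\Bigl(1+\frac Dj\Bigr),
\end{equation}
where the last term is $0$ if $j=0$. Set $F(j,D)=\infty$ for $D\ge B$. Let $\KL$ denote binary relative entropy. With $n=B+j$ and $m=(B-D)/n$, we have
\begin{equation}\label{eq:KL}
F(j,D)=n\,\KL(B/n\,\|\,m)=\sup_{t\ge0}\bigl[tB-n\ln(1-m+m\ee^t)\bigr].
\end{equation}
So $F$ is the Chernoff exponent for at least $B$ successes in $B+j$ independent trials when $B-D$ are expected. For a target factor $\alpha\ge1$ and $A\ge0$, define
\begin{equation}\label{eq:I}
I_{\alpha,B}(A)=\inf_{j\in\mathbb Z_{\ge0}}F\bigl(j,\ A+(\alpha-1)j\bigr).
\end{equation}

Let $h(t)=(1+t)\ln(1+t)-t$. When $\alpha=1$ the infimum is approached as $j\to\infty$, so
\begin{equation}\label{eq:I1}
I_{1,B}(A)=(B-A)\,h\Bigl(\frac{A}{B-A}\Bigr)\qquad(0\le A<B).
\end{equation}
For $b,L>0$, let $\Gamma(b,L)$ be the positive solution of $b\,h(\Gamma/b)=L$. It is increasing in both arguments. By the definition and the convexity of $h$,
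\begin{equation}\label{eq:Gamma}
\Gamma(\kappa b,\kappa L)=\kappa\,\Gamma(b,L)\quad(\kappa>0),\qquad
\Gamma(b,\kappa L)\le\kappa\,\Gamma(b,L)\quad(\kappa\ge1).
\end{equation}
The standard inequality $h(t)\ge t^2/(2+2t/3)$ gives $\Gamma(b,L)\le\sqrt{2bL}+2L/3$.

\section{Related work}

\ECC{} originates with Angel et al.~\cite{Angel} for graphs and Amburg et al.~\cite{AVB} for hypergraphs. For the non-overlapping case $B=b=1$, Veldt~\cite{Veldt} obtained the factor $\min\{2-2/k,\,2-2/(r+1)\}$, and Han and Veldt~\cite{HV} obtained $2-2/k$ combinatorially. Our general bound does not improve on these specialized results.

For \LOECC{}, Crane et al.~\cite{CLSV} gave a greedy $r$-approximation and a $(\frac1{1-\rho},\frac1\rho-\frac1b)$-approximation whenever $b/\rho$ is an integer. The latter is~\eqref{eq:old} with $\rho=b/(B+1)$. Lee et al.~\cite{LSA} matched it by a primal-dual method. They also showed that the factor $b+1$ is optimal under the Unique Games Conjecture when $\Delta=0$ and the rank is unrestricted, and they gave a $(2+\varepsilon,1+2/\varepsilon)$-approximation for \GOECC{}. Sairam et al.~\cite{SYV} recently studied a variant with penalized node deletions.

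The rule by which our nodes select colors is Ros\'en's Pareto sampling~\cite{Rosen}. Coordinating samples through shared random numbers is an established idea in survey sampling~\cite{Ohlsson} and in LP rounding~\cite{BNS}. Scaling an LP solution and applying Chernoff bounds is known to give factors logarithmic in the column sparsity for covering integer programs~\cite{CHS,CQ}. What we add is an analysis in which the gain on edges whose nodes have spare capacity cancels the loss on edges with an overfull node, so that rounding costs nothing beyond the scaling. Our reduction follows the long-code framework of Khot et al.~\cite{KKMO} and uses pairwise independence as Austrin and Mossel~\cite{AM} do.

\section{Approximation Algorithms}\label{sec:approx}

We use the LP relaxation of Crane et al.~\cite{CLSV}, in which $x_v^c=0$ indicates that node $v$ receives color $c$:
\begin{equation}\label{eq:LP}
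\begin{aligned}
\min\quad&\textstyle\sum_{e\in E}x_e\\
\text{s.t.}\quad&\textstyle\sum_{c=1}^k(1-x_v^c)\le b&&\forall v\in V,\\
&x_v^{\ell(e)}\le x_e&&\forall e\in E,\ v\in e,\\
&x_v^c,\,x_e\in[0,1]&&\forall v\in V,\ c\in[k],\ e\in E.
\end{aligned}
\end{equation}

\subsection{The rounding algorithm}

Figure~\ref{alg} gives the rounding procedure. At most $b\le B$ colors have infinite score at a node, so all such colors are assigned. Ties between finite scores have probability zero. For rational $\alpha$, the procedure can be run exactly in expected polynomial time by revealing bits of the $X_c$ until all comparisons are decided.

\begin{figure}[ht]
\hrule\smallskip
\textbf{Pareto-Round}$(x,\alpha,B)$
\begin{enumerate}
\item Set $p_v^c=\max\{0,\,1-\alpha x_v^c\}$. Call color $c$ \emph{active} at $v$ if $p_v^c>0$.
\item For each color $c$, independently draw $X_c$ uniformly from $(0,1)$.
\item For each color $c$ active at $v$, define the \emph{score}
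\[
s_v^c=\ln\frac{p_v^c}{1-p_v^c}+\ln\frac{1-X_c}{X_c}\qquad(s_v^c=\infty\text{ if }p_v^c=1).
\]
\item Give each node its $B$ active colors of highest score, or all of its active colors if there are fewer than $B$.
\end{enumerate}
\hrule
\caption{LP rounding for \LOECC{}. All nodes use the same variables $X_c$.}
\label{alg}
\end{figure}

A color with $p_v^c=p>0$ satisfies
\begin{equation}\label{eq:score}
\Pr[s_v^c\ge z]=\frac{p\,\ee^{-z}}{1-p+p\,\ee^{-z}}\qquad(z\in\mathbb R).
\end{equation}
We first bound the score that a color must beat in order to be assigned.

\begin{lemma}\label{lem:tail}
Consider $n=B+j$ independent scores distributed as in~\eqref{eq:score}, where $j\ge0$, with parameters $p_1,\dots,p_n\in(0,1]$. Suppose that $D=B-\sum_ip_i$ is positive, and let $Z$ be the $B$-th largest score. Then for every real $z$,
\[
\Pr[Z\ge z]\le\exp\bigl(-F(j,D)-Dz\bigr).
\]
\end{lemma}

\begin{proof}
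Put $m=(B-D)/n$ and $J(t)=tB-n\ln(1-m+m\ee^t)$. By~\eqref{eq:KL}, it suffices to show $\Pr[Z\ge z]\le\exp(-J(t)-Dz)$ for every $t\ge0$. Convexity gives $1-m+m\ee^t\ge\ee^{mt}$, so $J(t)\le tD$. The claim is therefore trivial when $t+z<0$.

Otherwise, let $N$ count the scores that are at least $z$. Markov's inequality for $\ee^{(t+z)N}$ yields
\[
\Pr[Z\ge z]=\Pr[N\ge B]\le\ee^{-(t+z)B}\prod_{i=1}^n\frac{1-p_i+p_i\ee^{t}}{1-p_i+p_i\ee^{-z}}.
\]
The product of the numerators is at most $(1-m+m\ee^t)^n$ by the AM--GM inequality. The product of the denominators is at least $\prod_i\ee^{-zp_i}=\ee^{-z(B-D)}$ by convexity. Substituting these bounds proves the claim.
\end{proof}

The nodes of one edge may have very different values of $D$, so their tail bounds vary on different scales. The next lemma says that a large $D$ forces a proportionally large exponent. This will let us treat all nodes on a common scale.

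\begin{lemma}\label{lem:scale}
Let $A>0$ and $A\ge\alpha-1$. If $j\ge0$ is an integer and $A+(\alpha-1)j\le D<B$, then
\[
F(j,D)\ge I_{\alpha,B}(A)\cdot\max\Bigl\{1,\frac{D}{9A}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Since $F$ is increasing in $D$, we have $F(j,D)\ge I_{\alpha,B}(A)$. Now suppose $D>9A$. Let $\kappa=3A/D<1$ and $j'=\lceil jA/D\rceil\ge\kappa j/3$. Because $(\alpha-1)j\le D$, we have $(\alpha-1)j'\le A+(\alpha-1)\le2A$. Hence
\[
I_{\alpha,B}(A)\le F(j',3A)
=\kappa\int_0^D\Bigl(\frac{\kappa t}{B-\kappa t}+\frac{\kappa t}{j'+\kappa t}\Bigr)dt
\le\kappa\int_0^D\Bigl(\frac{t}{B-t}+\frac{3t}{j+t}\Bigr)dt
\le\frac{9A}{D}F(j,D).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $b\ge1$, $B=b+\Delta$, and $\alpha\ge1$ satisfy
\begin{equation}\label{eq:cond}
I_{\alpha,B}\bigl(\alpha(\Delta+1)-1\bigr)\ \ge\ \ln(13r).
\end{equation}
For every feasible solution $x$ of~\eqref{eq:LP}, Pareto-Round assigns at most $B$ colors to each node and makes a mistake at each edge $e$ with probability at most $\alpha x_e$. Applied to an optimal $x$, it is a bicriteria $(\alpha,B/b)$-approximation for \LOECC{}.
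\end{theorem}

\begin{proof}
The budget bound is immediate. Write $A=\alpha(\Delta+1)-1\ge\alpha-1$ and $L=\ln(13r)>1$. We have $A\ge1/2$, since otherwise $I_{\alpha,B}(A)\le F(0,A)\le BA/(B-A)<1$.

Fix an edge $e$ of color $c$ and let $\xi=\alpha x_e$. If $\xi\ge1$ there is nothing to prove. If $\xi=0$, then $c$ has infinite score at every node of $e$ and no mistake occurs. So assume $0<\xi<1$. Then $p_v^c\ge1-\xi>0$ for all $v\in e$.

For $v\in e$, let $Z_v$ be the $B$-th largest score at $v$ among active colors other than $c$, with $Z_v=-\infty$ if there are fewer than $B$ of them. Let $Z=\max_{v\in e}Z_v$, which is independent of $X_c$. A mistake at $e$ requires $s_v^c\le Z_v$ for some $v\in e$, and hence $\ln\frac{1-\xi}{\xi}+\ln\frac{1-X_c}{X_c}\le Z$. By~\eqref{eq:score},
\[
\Pr[\text{mistake at }e\mid Z]\le\frac{\xi\ee^Z}{1-\xi+\xi\ee^Z}=\xi+\xi(1-\xi)\varphi(Z),
\qquad\text{where }\varphi(z)=\frac{\ee^z-1}{1-\xi+\xi\ee^z}.
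\]
It remains to prove that $\Ex\varphi(Z)\le0$.

Consider a node $v\in e$ whose set $C$ of active colors other than $c$ has size $B+j$ with $j\ge0$. The other nodes have $Z_v=-\infty$ and can be ignored. The LP constraints give $\sum_{i\in C}(1-x_v^i)\le b-1+x_e$, that is, $\sum_{i\in C}x_v^i\ge j+\Delta+1-x_e$. Therefore
\begin{equation}\label{eq:D}
D:=B-\sum_{i\in C}p_v^i=\alpha\sum_{i\in C}x_v^i-j\ \ge\ A+(\alpha-1)j+(1-\xi).
\end{equation}
Set $\delta=1/(9A)\le2/9$. Lemma~\ref{lem:scale} and~\eqref{eq:cond} give $F(j,D)\ge L\max\{1,\delta D\}$. In particular, $F(j,D)-\delta D\ge(1-1/L)F(j,D)\ge L-1$. Apply Lemma~\ref{lem:tail}, use $D\ge A+1-\xi$ from~\eqref{eq:D}, and take a union bound over the at most $r$ nodes of $e$. We obtain
\begin{equation}\label{eq:two}
\Pr[Z\ge-\delta]\le\frac{\ee}{13},\qquad
\Pr[Z\ge z]\le\frac1{13}\,\ee^{-(A+1-\xi)z}\quad(z\ge0).
\end{equation}

The function $\varphi$ is increasing and $\varphi(0)=0$. Since $1-\xi+\xi\ee^z\ge\ee^{\xi z}$, we have $\varphi'(z)=\ee^z(1-\xi+\xi\ee^z)^{-2}\le\ee^{(1-2\xi)z}$. The second bound in~\eqref{eq:two} now gives
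\[
\Ex\max\{\varphi(Z),0\}=\int_0^\infty\varphi'(z)\Pr[Z\ge z]\,dz\le\frac{1}{13(A+\xi)}\le\frac{9\delta}{13}.
\]
On the event $Z<-\delta$ we have $\varphi(Z)\le\varphi(-\delta)\le-(1-\ee^{-\delta})\le-8\delta/9$. By the first bound in~\eqref{eq:two},
\[
\Ex\varphi(Z)\le\delta\Bigl(\frac9{13}-\frac89\Bigl(1-\frac{\ee}{13}\Bigr)\Bigr)<0.\qedhere
\]
\end{proof}

Because the guarantee holds edge by edge, it also applies to weighted edges. At $\alpha=(B+1)/(\Delta+1)$ we have $A=B$, so the left side of~\eqref{eq:cond} is infinite and we recover~\eqref{eq:old} for all ranks. Moreover, $I_{\alpha,B}(A)\ge\int_0^A\frac{t}{B-t}\,dt$, which tends to infinity as $A$ increases to $B$. Hence for every finite $r$, some $\alpha$ strictly below~\eqref{eq:old} satisfies~\eqref{eq:cond}.

\subsection{Explicit guarantees}

\paragraph{\LOECC{}.} Taking $\alpha=1$ in Theorem~\ref{thm:main} and using~\eqref{eq:I1} gives the following.

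\begin{corollary}\label{cor:one}
If $\Delta\ge\Gamma(b,\ln(13r))$, then \LOECC{} has a bicriteria $(1,1+\Delta/b)$-approximation. In particular, $\Delta\ge\sqrt{2b\ln(13r)}+\frac23\ln(13r)$ suffices.
\end{corollary}

The number of mistakes is an integer, so by Markov's inequality one run makes at most $\OPT$ mistakes with probability at least $1/(|E|+1)$. The best of polynomially many runs does so with high probability. For smaller $\Delta$ there is a bound that does not involve $b$.

\begin{corollary}\label{cor:add}
Let $\theta=\ln(36r)/(\Delta+1)$. Condition~\eqref{eq:cond} holds for every $b$ and every $\alpha\ge\theta/(1-\ee^{-\theta})$. In particular, \LOECC{} has a bicriteria $\bigl(1+\frac{\ln(36r)}{\Delta+1},\,1+\frac\Delta b\bigr)$-approximation.
\end{corollary}

\begin{proof}
Let $A=\alpha(\Delta+1)-1$ and $D=A+(\alpha-1)j$, so that $j+D=A+\alpha j$. Drop the first term of the integrand in~\eqref{eq:F} and use $\ln y\le\theta+\ee^{-\theta}y-1$. This gives
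\[
F(j,D)\ge D-j\ln(1+D/j)\ge(1-\ee^{-\theta})(A+\alpha j)-\theta j.
\]
Since $\alpha(1-\ee^{-\theta})\ge\theta$, the right side is at least $(1-\ee^{-\theta})A\ge\theta(\Delta+1)-1\ge\ln(13r)$. The last claim follows from $\theta/(1-\ee^{-\theta})<1+\theta$.
\end{proof}

\paragraph{\GOECC{}.} Because Corollary~\ref{cor:add} does not depend on $b$, it can be applied when different nodes have different budgets.

\begin{corollary}\label{cor:global}
For every integer $t\ge1$, there is a randomized polynomial-time algorithm for \GOECC{} that uses at most $b+t|V|$ extra color assignments and has expected approximation factor at most $1+\ln(36r)/t$.
\end{corollary}

\begin{proof}
The \GOECC{} relaxation of~\cite{CLSV} replaces the first constraint of~\eqref{eq:LP} by $\sum_c(1-x_v^c)\le1+y_v$, with $y_v\ge0$ and $\sum_vy_v\le b$. Take an optimal solution. We may assume $y_v\le k-1$, so $b_v=1+\lceil y_v\rceil\le k$. For each node $v$, add $k-b_v$ new colors with $x$-value $0$ at $v$ and $1$ elsewhere. The result is feasible for~\eqref{eq:LP} with local budget $k$.

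Round it using Corollary~\ref{cor:add} with $\Delta=t-1$. Node $v$ receives all of its new colors, and hence at most $b_v+t-1\le1+y_v+t$ original colors. Discard the new colors and give an arbitrary color to any node left without one. Summing over $v$ proves the budget bound.
\end{proof}

When $b/(|V|\ln(2r))\to\infty$, a suitable $t$ makes this a $(1+o(1),1+o(1))$-approximation.

\section{Hardness of Approximation}\label{sec:hard}

Our reduction starts from the following problem.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textsc{Unique Games}\\
\textbf{Input:} disjoint sets $U$ and $W$, an alphabet $[R]$, and a list of constraints $(u,w,\pi)$ with $u\in U$, $w\in W$, and $\pi$ a permutation of $[R]$.\\
\textbf{Value:} the maximum, over labelings $\sigma\colon U\cup W\to[R]$, of the fraction of constraints with $\pi(\sigma(w))=\sigma(u)$.}}
\end{center}

Khot's Unique Games Conjecture (UGC)~\cite{Khot} states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has been announced in a recent preprint~\cite{UGT}. We keep the statement as an explicit hypothesis.

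\subsection{The reduction}

For a function $g$ on $\{0,1\}^R$ with the $p$-biased product measure and its orthonormal Fourier basis, let $\mathrm{Inf}_l^{\le d}(g)=\sum_{S\ni l,\,|S|\le d}\hat g(S)^2$. This quantity is convex in $g$. If $g$ takes values in $[0,1]$, then it is at most $1$ and its sum over $l$ is at most $d$.

\begin{fact}[Mossel~\cite{Mossel}; see also~\cite{AM}]\label{fact:mossel}
Let $\nu$ be a pairwise independent distribution on $\{0,1\}^q$ with full support and all coordinate means equal to $p$. For every $\eta>0$ there are $d,\tau>0$ such that the following holds for all $R$. Let $\omega^1,\dots,\omega^q$ be the rows of a $q\times R$ matrix whose columns are independent samples from $\nu$. If $g_1,\dots,g_q\colon\{0,1\}^R\to[0,1]$ satisfy $\mathrm{Inf}_l^{\le d}(g_i)<\tau$ for all $i$ and $l$, then
\[
\Bigl|\,\Ex\prod_ig_i(\omega^i)-\prod_i\Ex g_i(\omega^i)\Bigr|\le\eta.
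\]
\end{fact}

\begin{lemma}\label{lem:gap}
Fix integers $n\ge B\ge b\ge2$ and $r\ge2$, and fix $\gamma>0$. Let $T$ be the $B$-th smallest of $n$ independent uniform variables on $[0,1]$, and let $M$ be the minimum of $r$ independent copies of $T$. Under the UGC, it is NP-hard to distinguish the following cases for hypergraphs of rank at most $r$.
\begin{itemize}
\item Yes: some coloring with at most $b$ colors per node has mistake fraction at most $1-\frac{b-1}{n}+\gamma$.
\item No: every coloring with at most $B$ colors per node has mistake fraction at least $1-\Ex M-\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=n+1$ and $p=(b-1)/n\in(0,1)$. Define a distribution $\nu_0$ on $\{0,1\}^q$ as follows. With probability $pq/b\le1$ take a uniformly random vector with exactly $b$ ones, and otherwise take the zero vector. Each coordinate has mean $p$, and each product of two coordinates has mean $p(b-1)/n=p^2$. So $\nu_0$ is pairwise independent.

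Let $\eta>0$ be a small rational number. Let $\nu$ sample from $\nu_0$ with probability $1-\eta$ and from the $p$-biased product measure otherwise. Then $\nu$ is pairwise independent and has full support. Take $d$ and $\tau$ from Fact~\ref{fact:mossel}, and choose $\zeta\le\eta$ so small that
\[
4d\zeta/\tau^2\le\eta\qquad\text{and}\qquad q^2\max\{p,1-p\}^{1/\zeta}\le\eta.
\]

\emph{Construction.} Given a \textsc{Unique Games} instance, the colors are the elements of $W\times\{0,1\}^R$. Generate a random $q$-tuple of colors as follows. Let $u$ be the $U$-endpoint of a uniformly random constraint, and choose $q$ independent uniformly random constraints $(u,w_i,\pi_i)$ at $u$. Independently draw rows $\omega^1,\dots,\omega^q$ as in Fact~\ref{fact:mossel}. Output
\[
v=(c_1,\dots,c_q),\qquad c_i=(w_i,\ \omega^i\circ\pi_i),\qquad\text{where }(\omega\circ\pi)_l=\omega_{\pi(l)}.
\]
The nodes are the possible outputs. A \emph{random incidence} is the pair $(v,c_i)$, where $v$ is generated as above and $i\in[q]$ is uniform.

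To generate an edge, draw the color $c$ of a random incidence. Then draw $r$ independent random incidences $(v_1,c),\dots,(v_r,c)$, each conditioned on having color $c$. The edge is $\{v_1,\dots,v_r\}$ with color $c$. For now, weight each colored edge by its probability. The instance has polynomial size because $q$, $r$, and $R$ are constants.

\emph{Completeness.} Suppose $\sigma$ satisfies a $1-\zeta$ fraction of the constraints, and let $S=\{(w,\omega):\omega_{\sigma(w)}=1\}$. Give each node those of its entries that lie in $S$, unless there are more than $b$ of them. In that case give it no color and call it bad.

If all $q$ sampled constraints are satisfied, the number of entries in $S$ is the number of ones in column $\sigma(u)$. Thus a random node is bad with probability at most $q\zeta+\eta$. The color of a random edge lies in $S$ with probability $p$, and each of $v_1,\dots,v_r$ is distributed as a random node. The weight of mistakes is therefore at most $1-p+r(q+1)\eta$.

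\emph{Soundness.} Suppose the value is at most $\zeta$, and let $\lambda$ assign at most $B$ colors to each node. For a random incidence $(v,c)$, put $\rho(c)=\Pr[c\notin\lambda(v)\mid c]$. The weight of mistakes is exactly $\Ex_c[1-(1-\rho(c))^r]$.

Fix any set $S$ of colors. Let $f_w(\omega)=\mathbf 1[(w,\omega)\in S]$, and let $g_u(\omega)$ be the average of $f_w(\omega\circ\pi)$ over the constraints $(u,w,\pi)$ at $u$. Let $m_u$ be the $p$-biased mean of $g_u$, so that $\Pr[c\in S]=\Ex_um_u$. Writing $y_+=\max\{y,0\}$, define
\[
\psi(m)=\tfrac1q\,\Ex\bigl(\mathrm{Bin}(q,m)-B\bigr)_+,\qquad\eta'=(2^q+2)\eta.
\]
We claim that
\begin{equation}\label{eq:overflow}
\Ex_c\bigl[\rho(c)\,\mathbf 1[c\in S]\bigr]\ \ge\ \Ex_u\psi(m_u)-\eta'.
\end{equation}

Call $u$ exceptional if $\mathrm{Inf}_l^{\le d}(g_u)\ge\tau$ for some $l$, and label it with such an $l$. By convexity, at least a $\tau/2$ fraction of its constraints have $\mathrm{Inf}_{\pi^{-1}(l)}^{\le d}(f_w)\ge\tau/2$. Each $f_w$ has at most $2d/\tau$ coordinates with this much influence. Label $w$ with a random one of them, if there is any. In expectation this satisfies at least a $\tau^2/(4d)$ fraction of the constraints at each exceptional $u$. Hence $u$ is exceptional with probability at most $4d\zeta/\tau^2\le\eta$.

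Given $u$ and the rows $\omega^i$, the events $c_i\in S$ are independent with probabilities $g_u(\omega^i)$. For a non-exceptional $u$, apply Fact~\ref{fact:mossel} with each $g_i\in\{g_u,1-g_u\}$. Each of the $2^q$ membership patterns then has probability within $\eta$ of its probability under independent trials of mean $m_u$. With $N=|\{i:c_i\in S\}|$, it follows that
\[
\tfrac1q\,\Ex(N-B)_+\ge\Ex_u\psi(m_u)-(2^q+1)\eta.
\]
A random labeling satisfies a $1/R$ fraction of the constraints in expectation, so $R\ge1/\zeta$. Any two rows are independent, so $c_1,\dots,c_q$ are distinct except with probability at most $q^2\max\{p,1-p\}^R\le\eta$. When they are distinct, at least $(N-B)_+$ of them lie in $S\setminus\lambda(v)$. The left side of~\eqref{eq:overflow} is the expected fraction of entries of $v$ in $S\setminus\lambda(v)$, so the claim follows.

Next we express $\psi$ through $T$. Differentiating gives $\psi'(m)=\Pr[\mathrm{Bin}(n,m)\ge B]=\Pr[T\le m]$, and $\psi(0)=0$. Hence $\psi(m)=\Ex(m-T)_+$. If $Q$ is the quantile function of $T$, then $\psi(m)\ge\int_0^t(m-Q(s))\,ds$ for every $t\in(0,1)$. Applying~\eqref{eq:overflow} to $S=\{c:\rho(c)\le t\}$ yields
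\begin{equation}\label{eq:layer}
\Ex_c\min\{t,\rho(c)\}\ \ge\ \Ex_u\bigl[t(1-m_u)+\psi(m_u)\bigr]-\eta'\ \ge\ \int_0^t(1-Q(s))\,ds-\eta'.
\end{equation}
Multiply~\eqref{eq:layer} by $r(r-1)(1-t)^{r-2}$ and integrate over $t\in(0,1)$. Since $\int_s^1r(r-1)(1-t)^{r-2}dt=r(1-s)^{r-1}$, we get
\[
\Ex_c\bigl[1-(1-\rho(c))^r\bigr]\ \ge\ \int_0^1(1-Q(s))\,r(1-s)^{r-1}ds-r\eta'\ =\ 1-\Ex M-r\eta'.
\]

Finally, remove the weights. If there are $N_0$ weighted edges, replace an edge of weight $a$ by $\lceil aN_0/\eta\rceil$ copies. This changes the mistake fraction of any coloring by at most $\eta$. Choosing $\eta$ small in terms of $\gamma$, $q$, and $r$ completes the proof.
\end{proof}

If parallel edges are not allowed, one can add a private node to each edge. This preserves both optima and increases the rank by one.

\subsection{Bicriteria inapproximability}

Two known inequalities let us compare Lemma~\ref{lem:gap} with Theorem~\ref{thm:main}. Let $\Phi$ be the standard normal distribution function.

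\begin{fact}[Zubkov and Serov~\cite{ZS}]\label{fact:ZS}
If $0<y<1$ and $j$ is an integer with $0\le j<ny$, then
$\Pr[\mathrm{Bin}(n,y)\le j]\ge\Phi\bigl(-\sqrt{2n\,\KL(j/n\,\|\,y)}\bigr)$.
\end{fact}

\noindent The case $j=0$ is just the bound $\ee^{-z^2/2}\ge\Phi(-z)$ for $z\ge0$.

\begin{fact}[Gr\"unbaum's inequality; see~\cite{LV}]\label{fact:G}
A real random variable $Y$ with a log-concave density satisfies $\Pr[Y\ge\Ex Y]\ge1/\ee$.
\end{fact}

For $r\ge2$, define $K_r>0$ by $\Phi(\sqrt{2K_r})=\ee^{-1/r}$. The usual Gaussian tail estimate gives $K_r=\ln r-\frac12\ln\ln r-O(1)$. In particular, $K_r=\Theta(\ln r)$ over all $r\ge2$.

\begin{theorem}\label{thm:hard}
Fix $b,r\ge2$, $B=b+\Delta$, and $\alpha\ge1$ such that
\begin{equation}\label{eq:hardcond}
I_{\alpha,B}\bigl(\alpha(\Delta+1)\bigr)\ <\ K_r.
\end{equation}
Under the UGC, it is NP-hard to compute a bicriteria $(\alpha,B/b)$-approximation for \LOECC{} in rank at most $r$. A randomized polynomial-time algorithm with this guarantee would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
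\end{theorem}

\begin{proof}
Choose $j$ with $F(j,D)<K_r$, where $D=\alpha(\Delta+1)+(\alpha-1)j$. Then $0<D<B$. Let $n=B+j$ and $m=(B-D)/n\in(0,1)$, and note that
\[
1-m=\frac{j+D}{n}=\frac{\alpha(j+\Delta+1)}{n}=\alpha\Bigl(1-\frac{b-1}{n}\Bigr).
\]
Take $T$ and $M$ as in Lemma~\ref{lem:gap}. Fact~\ref{fact:ZS} and~\eqref{eq:KL} give
\[
\Pr[T\le m]=\Pr[\mathrm{Bin}(n,1-m)\le j]\ge\Phi\bigl(-\sqrt{2F(j,D)}\bigr)>1-\ee^{-1/r},
\]
so $\Pr[M\ge m]<1/\ee$.

The density of $T$ is proportional to $t^{B-1}(1-t)^j$ and is log-concave. Its survival function is therefore log-concave, and so is the density of $M$. Fact~\ref{fact:G} now forces $\Ex M<m$. Hence, for small enough $\gamma>0$,
\[
\alpha\Bigl(1-\frac{b-1}{n}+\gamma\Bigr)<1-\Ex M-\gamma.
\]
An $(\alpha,B/b)$-approximation would thus separate the two cases of Lemma~\ref{lem:gap}. If its guarantee holds only in expectation, then by Markov's inequality it beats the No bound on Yes instances with constant probability, and repetition separates the cases.
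\end{proof}

Conditions~\eqref{eq:cond} and~\eqref{eq:hardcond} differ by $1$ in the argument of $I_{\alpha,B}$ and by $\frac12\ln\ln r+O(1)$ on the right side. Also, every $\alpha<B/(\Delta+1)$ satisfies~\eqref{eq:hardcond} for large $r$. So any substantial improvement of~\eqref{eq:old} that holds for all $k$ must depend on the rank.

\subsection{The number of extra colors}

For rational $\varepsilon\ge0$, let $\Delta^*(b,r,\varepsilon)$ be the least $\Delta$ for which \LOECC{} with budget $b$ and rank at most $r$ has a randomized polynomial-time $(1+\varepsilon,1+\Delta/b)$-approximation. We read a quotient by $0$ as $\infty$.

\begin{corollary}\label{cor:tight}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $b,r\ge2$.
\begin{enumerate}
\item[(a)] $\Gamma(b-1,K_r)-1\le\Delta^*(b,r,0)\le\lceil\Gamma(b,\ln(13r))\rceil$. In particular, $\Delta^*(b,r,0)\sim\Gamma(b,\ln r)$ as $r\to\infty$, uniformly in $b$.
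\item[(b)] Fix $\varepsilon>0$, and let $\theta>0$ solve $\theta/(1-\ee^{-\theta})=1+\varepsilon$. If $r\to\infty$ and $b/\ln r\to\infty$, then $\Delta^*(b,r,\varepsilon)\sim(\ln r)/\theta$.
\item[(c)] For all $\varepsilon\ge0$, with absolute implied constants,
\[
\Delta^*(b,r,\varepsilon)+1=\Theta\bigl(1+\min\{b/\varepsilon,\ (\ln r)/\varepsilon,\ \Gamma(b,\ln r)\}\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\alpha=1+\varepsilon$, $s=\Delta+1$, and $a=b-1\ge b/2$, so that $B=a+s$. By Theorem~\ref{thm:hard}, $\Delta^*>\Delta$ whenever $F(j,D)<K_r$ for some $j$, where $D=\alpha s+\varepsilon j$.

(a) The upper bound is Corollary~\ref{cor:one}. The lower bound holds because $I_{1,B}(s)=a\,h(s/a)$ by~\eqref{eq:I1}. For the asymptotics, both $K_r$ and $\ln(13r)$ are $(1+o(1))\ln r$, so by~\eqref{eq:Gamma} either can be replaced by $L=\ln r$. Rounding is negligible since $\Gamma(b-1,L)\ge\Gamma(1,L)\to\infty$. Finally, the ratio $\Gamma(b-1,L)/\Gamma(b,L)$ lies in $[1-1/b,1]$ by~\eqref{eq:Gamma}. For each fixed $b$ it tends to $1$, as both terms are asymptotic to $L/\ln L$. It therefore tends to $1$ uniformly in $b$.

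(b) Corollary~\ref{cor:add} shows that $s=\lceil\ln(36r)/\theta\rceil$ suffices. For the lower bound, fix $\gamma\in(0,1)$ and take $s=\lfloor(1-\gamma)(\ln r)/\theta\rfloor$. Let $\kappa=\theta/(\ee^\theta-1-\theta)$, which satisfies $\alpha(\kappa+1)=\kappa\ee^\theta$, and let $j=\lceil\kappa s\rceil$. Then $j+D=\alpha(j+s)=\kappa\ee^\theta s+O(1)$. The first term in~\eqref{eq:F} integrates to $O(s^2/b)=o(s)$. The second integrates to
\[
D-j\ln(1+D/j)=\kappa s(\ee^\theta-1-\theta)+O(1)=\theta s+O(1).
\]
Thus $F(j,D)\le(1-\gamma+o(1))\ln r<K_r$.

(c) The upper bound follows from~\eqref{eq:old} and Corollaries~\ref{cor:one} and~\ref{cor:add}. For $\varepsilon=0$, the lower bound follows from (a) and~\eqref{eq:Gamma}. For $\varepsilon>0$, we show that whenever $\varepsilon s\le a/4$, some $j$ has
\begin{equation}\label{eq:upperI}
F(j,D)=O\bigl(\varepsilon s+b\,h(s/b)\bigr).
\end{equation}

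If $s>a/4$, take $j=0$. Then $B-D\ge a/2$, so $F(0,D)\le5s\ln(2+4s/b)$. This is $O(b\,h(s/b))$ because $s/b>1/8$.

If $s\le a/4$, take $j=\lfloor s/\varepsilon\rfloor$. Then $D\le(2+\varepsilon)s$ and $B-D\ge a/2$. The first term in~\eqref{eq:F} integrates to at most $D^2/a\le8s^2/a+\varepsilon s/2$, and $s^2/a=O(b\,h(s/b))$ because $s\le b$. The second term integrates to at most $D\le3\varepsilon s$ if $\varepsilon>1$. If $\varepsilon\le1$, then $j\ge s/(2\varepsilon)$ and it integrates to at most $D^2/(2j)\le9\varepsilon s$. This proves~\eqref{eq:upperI}.

Now suppose $s\le c_0\min\{b/\varepsilon,(\ln r)/\varepsilon,\Gamma(b,\ln r)\}$ for a constant $c_0\le1/8$. Then $\varepsilon s\le a/4$, and $b\,h(s/b)\le c_0\ln r$ by convexity. So~\eqref{eq:upperI} gives $F(j,D)=O(c_0\ln r)$, which is below $K_r$ when $c_0$ is a small enough absolute constant. Hence $\Delta^*+1$ exceeds $c_0$ times the minimum, and it is also at least $1$.
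\end{proof}

\section{Conclusion}

For \LOECC{}, a single Chernoff exponent, compared with $\ln r$, governs the trade-off between mistakes and extra colors. It yields a rounding algorithm that matches the optimal number of mistakes using $O(\sqrt{b\log r}+\log r)$ extra colors, along with lower bounds of the matching order for every target factor.

Several questions remain. Our two conditions do not meet exactly. The gap matters most for small budgets, and the lower bound does not cover $b=1$. The reduction uses an unbounded number of colors, so better trade-offs may exist when $k$ is small. It would also be useful to derandomize Pareto-Round, to evaluate it on real data, and to obtain its guarantee without solving the LP.

\end{document}
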